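\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\UU}{\mathbb U}
\newcommand{\Uad}{\mathbb U_{ad}}
\newcommand{\MM}{\mathcal M}
\newcommand{\YY}{\mathcal Y}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\II}{\mathcal I}
\newcommand{\tU}{\widetilde U}
\newcommand{\tm}{\widetilde m}
\newcommand{\tp}{\widetilde\phi}
\allowdisplaybreaks

\begin{document}
\title[Optimality conditions for the Landau--Lifshitz--Bloch equation]{A short proof of the optimality conditions for the coil-controlled Landau--Lifshitz--Bloch equation in 2D and, for small data, in 3D}
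\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Patnaik and Sakthivel studied the optimal control of the Landau--Lifshitz--Bloch equation by finitely many coils on a smooth bounded domain, with arbitrary data in two dimensions and small data in three. We give a short, self-contained proof of their first-order, second-order, global optimality and uniqueness criteria, and of the underlying existence theorems. After conjugation by $I-\Delta$ and reversal of time, the adjoint equation has the same form as the linearized state equation. One energy inequality therefore solves both. Since the coupled system is polynomial, one application of the implicit function theorem then replaces all the stability and remainder estimates. In three dimensions, at a control where the smallness constraint is active, we use a larger critical cone; an example shows that the original second-order statement is false in that case.
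\end{abstract}
\maketitle

\section{Introduction}

The Landau--Lifshitz--Bloch (LLB) equation of Garanin \cite{Ga} describes a magnet at temperatures so high that the length of the magnetization $m$ is not conserved. Above the Curie temperature, with all physical constants set to one, it reads $m_t=H+m\times H$. Here $H=\Delta m-(1+|m|^2)m+u$ is the effective field and $u$ is the applied field. On a smooth bounded domain $\Omega\subset\R^n$ with outer normal $\eta$, this gives the following problem for an $\R^3$-valued function $m$:
\begin{equation}\label{LLB}
\begin{cases}
m_t-\Delta m=m\times\Delta m+m\times u-(1+|m|^2)m+u&\text{in }\Omega_T=\Omega\times(0,T),\\
\partial_\eta m=0&\text{on }\partial\Omega\times(0,T),\\
m(0)=m_0&\text{in }\Omega.
\end{cases}
\end{equation}
Except in Theorem \ref{T1}, we assume that $n\in\{2,3\}$, $m_0\in H^2(\Omega)$ and $\partial_\eta m_0=0$.

The applied field comes from $N$ coils with fixed profiles $B_i\in H^1(\Omega;\R^3)$ and variable currents $U=(U_1,\dots,U_N)\in\UU:=L^2(0,T;\R^N)$, so that
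\[
u=\zeta U:=\sum_{i=1}^N U_i(t)B_i(x).
\]
Let $m_U$ be the resulting state. For targets $m_d\in L^2(\Omega_T)$ and $m_\Omega\in L^2(\Omega)$, the cost of $U$ is
\begin{equation}\label{cost}
\II(U)=\frac12\int_{\Omega_T}|m_U-m_d|^2+\frac12\int_\Omega|m_U(T)-m_\Omega|^2+\frac12\int_0^T|U|^2 .
\end{equation}

\medskip
{\bf Earlier work.} Regular solutions of the Landau--Lifshitz equation in bounded domains were constructed by Carbou and Fabrie \cite{CF}. For the LLB equation, Le \cite{Le} obtained weak solutions, and Le, Soenjaya and Tran \cite{LST} obtained strong solutions on polytopal domains. Gokhale and Manna \cite{GM} considered a stochastic control problem.

The problem above is that of Patnaik and Sakthivel \cite{PS}. Their main result is its optimality theory: a necessary condition, and sufficient conditions for local optimality, global optimality and uniqueness \cite[Theorems 2.5--2.8]{PS}. The proof treats separately the linearized equation, differences of states, the adjoint equation and differences of adjoint states (Lemmas 4.1--4.3 and 5.1 there). It then estimates four further systems term by term to obtain the derivatives of the state and of the adjoint state, and their continuity (Propositions 4.1 and 5.1 there). The same authors study the Landau--Lifshitz--Gilbert equation in \cite{PS2} and time-optimal control of \eqref{LLB} in \cite{PS3}. The latter paper has a common solvability lemma for the variational equations, but refers to the separate argument of \cite{PS} for the adjoint equation.

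\medskip
{\bf Contribution of this paper.} We reprove Theorems 2.1--2.8 of \cite{PS}, with the same numbering and subject to the two points noted below. No result of that paper is used. Put $A=I-\Delta$. The proof rests on three observations.
\begin{enumerate}
\item The state equation and its linearization have the form $z_t+Az+p\times Az=g$, with $g$ of lower order. So does the adjoint equation, once the adjoint state is written as $\phi(t)=Az(T-t)$. One energy inequality serves all three.
\item The coupled state and adjoint equations define a continuous \emph{polynomial} map, whose derivative is triangular and, by (1), invertible. This gives smooth and Lipschitz dependence on the control without any further energy estimate.
\item The Hessian of $\II$ is the identity plus a compact operator. Quadratic growth then follows from a single passage to the limit.
\end{enumerate}
The four lemmas and two propositions of \cite{PS} listed above are thereby replaced by Subsections \ref{SSlin} and \ref{SSift}.

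The general tools are not new. The Galerkin estimates of Section \ref{S3} are those of \cite{CF,Le,LST,PS}, written in terms of $A$. The use of the implicit function theorem and the contradiction argument for quadratic growth are standard in optimal control \cite{BS,CT,Tr}. As in \cite{PS}, global optimality comes from an exact expansion of the cost, an idea of Ahmad Ali, Deckelnick and Hinze \cite{ADH}. Uniqueness comes from comparing two solutions of the optimality system, as in \cite{KW,EK,PS}.

Two points of the statements in \cite{PS} need attention. First, for $n=3$ the admissible set includes a smallness constraint. Where that constraint is active, \cite[Theorem 2.6]{PS} can fail (Remark \ref{Rex}), and we prove it with a larger cone. In all other cases the two cones coincide. Second, one norm appears without its square in the uniqueness condition \cite[(2.10)]{PS}, although it is squared in the estimate \cite[(7.1)]{PS} from which that condition is derived. Our criterion covers the condition with the square restored. It covers the printed condition after one of its unspecified Lipschitz constants is enlarged (Remark \ref{Run}).

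Section \ref{S2} contains the statements and the energy inequality. Section \ref{S3} solves the state equation. Section \ref{S4} treats the existence of an optimum, the dependence on the control and the first-order condition. Sections \ref{S5}, \ref{S6} and \ref{S7} deal with local optimality, global optimality and uniqueness.

\section{Main Results, Spaces and Inequalities}\label{S2}

\subsection{Main results}
Regard $A=I-\Delta$, with the Neumann condition, as a self-adjoint operator on $L^2(\Omega;\R^3)$. Let $V_k=D(A^{k/2})$, with inner product $(v,w)_k=(A^{k/2}v,A^{k/2}w)_{L^2}$ and norm $\|\cdot\|_k$. Thus $V_0=L^2$ and $V_1=H^1$, with their usual norms. For $k=2,3$, elliptic regularity gives $V_k=\{v\in H^k:\partial_\eta v=0\}$, with a norm equivalent to that of $H^k$. Let $V_{-1}=V_1^*$. Then $A:V_{k+2}\to V_k$ is an isometric isomorphism for $k=-1,0,1$.

We abbreviate $L^q(0,T;X)$ to $L^q(X)$ and set
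\[
\YY=L^2(V_1),\qquad \MM=\{z\in L^2(V_3):z_t\in L^2(V_1)\},\qquad
\ZZ=\{\phi\in L^2(V_1):\phi_t\in L^2(V_{-1})\}.
\]
Recall that $\ZZ\subset C([0,T];V_0)$, and that integration by parts in time is valid in $\ZZ$ \cite{LM}. Since $\ZZ=A\MM$, we also have $\MM\subset C([0,T];V_2)$. We use the norms
\[
\|z\|_\MM^2=\sup_t\|z\|_2^2+\int_0^T\big(\|z\|_3^2+\|z_t\|_1^2\big),\qquad \|\phi\|_\ZZ=\|A^{-1}\phi\|_\MM .
\]
The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ without subscript refer to the Hilbert space $\UU$. The letter $C$ denotes constants that depend only on $\Omega$, on an upper bound for $T$, and on the exponent $s$ below.

A \emph{strong solution} is a function $m\in L^2(V_2)$ with $m_t\in L^{4/3}(V_0)$ that satisfies \eqref{LLB} almost everywhere. It is a \emph{regular solution} if $m\in\MM$.

\begin{Thm}[Strong solutions]\label{T1}
Let $s=2$ if $n=1$, $s>2$ if $n=2$, and $s=3$ if $n=3$. For $m_0\in V_1$ and $u\in L^2(L^s(\Omega))$, problem \eqref{LLB} has a strong solution with
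\[
\|m\|^2_{L^\infty(V_1)}+\|m\|^2_{L^2(V_2)}+\|m_t\|^2_{L^{4/3}(V_0)}
\le C\big(1+\|m_0\|_1^2+\|u\|^2_{L^2(V_0)}\big)^3\exp\big(C\|u\|^2_{L^2(L^s)}\big).
\]
For $n=2$ there is no other strong solution.
\end{Thm}

Fix a sufficiently large constant $C_0\ge12$, with the same dependence as $C$. For $u\in\YY$ put
\[
M(u)=\big(\|m_0\|_0^2+\|\Delta m_0\|_0^2+\|u\|_\YY^2\big)
\exp\Big\{C_0\big(1+\|m_0\|_1^2+\|u\|^2_{L^2(V_0)}\big)^2e^{C_0\|u\|_\YY^2}\Big\}.
\]

\begin{Thm}[Regular solutions]\label{T2}
For $u\in\YY$, problem \eqref{LLB} has a unique regular solution on some interval $[0,T_1]$ with $T_1>0$. If $n=2$, or if $n=3$ and $M(u)<1$, one can take $T_1=T$, and
\begin{equation}\label{H2}
\|m\|^2_{L^\infty(V_2)}+\|m\|^2_{L^2(V_3)}\le M(u).
\end{equation}
\end{Thm}

Both theorems are proved in Section \ref{S3}. Now fix $a,b\in\UU$ and $0<c\le\frac12$. Let $\UU_{a,b}$ be the set of $U\in\UU$ with $a_i\le U_i\le b_i$ a.e.\ for every $i$. The admissible set, which we assume to be nonempty, is
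\[
\Uad=\UU_{a,b}\quad(n=2),\qquad \Uad=\{U\in\UU_{a,b}:M(\zeta U)\le c\}\quad(n=3).
\]
In the notation of \cite{PS}, $c=\frac12\widetilde C^{-1/2}$, and Theorem \ref{T2} allows any $\widetilde C\ge1$. We say that \emph{the smallness constraint is inactive} at $U$ if $n=2$ or $M(\zeta U)<c$. An \emph{optimal control} is a minimizer of $\II$ over $\Uad$.

\begin{Thm}[Existence of an optimum]\label{T3}
An optimal control exists.
\end{Thm}

For $m=m_U$, the adjoint problem is
\begin{equation}\label{adj}
\begin{cases}
\phi_t+\Delta(\phi+\phi\times m)+\Delta m\times\phi-\phi\times\zeta U-(1+|m|^2)\phi-2(m\cdot\phi)m=m_d-m,\\
\phi(T)=m(T)-m_\Omega .
\end{cases}
\end{equation}
The equation is read in $L^2(V_{-1})$, with the weak Neumann Laplacian $\langle\Delta v,w\rangle=-\int_\Omega\nabla v\cdot\nabla w$.

\begin{Thm}[Adjoint state]\label{T4}
For $U\in\Uad$, problem \eqref{adj} has a unique solution $\phi_U\in\ZZ$. It satisfies $\|\phi_U\|_\ZZ^2\le\mathcal K(m,U)\big(\|m(T)-m_\Omega\|_0^2+\|m-m_d\|^2_{L^2(V_0)}\big)$, where
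\[
\mathcal K(m,U)=\exp\big\{C\big(1+\|m\|^4_{L^\infty(V_2)}+\|m\|^2_{L^2(V_3)}+\|\zeta U\|_\YY^2\big)\big\}.
\]
\end{Thm}

Let $(\zeta^*v)_i(t)=\int_\Omega v(t)\cdot B_i$, and define
\[
\psi_U=\phi_U+\phi_U\times m_U,\qquad \Upsilon(U)=U+\zeta^*\psi_U .
\]
For a distinguished control $\tU$ we write $\tm=m_{\tU}$ and $\tp=\phi_{\tU}$.

\begin{Thm}[First-order condition]\label{T5}
Every optimal control $\tU$ is \emph{stationary}, that is,
\begin{equation}\label{VI}
(\Upsilon(\tU),U-\tU)\ge0\qquad\text{for all }U\in\Uad .
\end{equation}
If $\tU\in\Uad$ is stationary and the smallness constraint is inactive at $\tU$, then $\tU_i(t)$ is the projection of $-(\zeta^*\psi_{\tU})_i(t)$ onto $[a_i(t),b_i(t)]$ for a.e.\ $t$.
\end{Thm}

These three theorems are proved in Section \ref{S4}. We also show there that $U\mapsto(m_U,\phi_U)\in\MM\times\ZZ$ is Lipschitz on $\Uad$ and smooth in a neighbourhood of it. With primes denoting derivatives in $U$, the Hessian of the cost is
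\begin{equation}\label{hess}
\II''(U)[h,h]=\|h\|^2+\int_{\Omega_T}\big(\phi_U'[h]+\phi_U'[h]\times m_U+\phi_U\times m_U'[h]\big)\cdot\zeta h .
\end{equation}

\begin{Def}[Critical cones]
Consider the directions $h\in\UU$ such that, for every $i$ and almost everywhere,
\begin{equation}\label{sign}
h_i\ge0\ \text{ where }\tU_i=a_i,\qquad h_i\le0\ \text{ where }\tU_i=b_i .
\end{equation}
Those with $(\Upsilon(\tU),h)=0$ form the cone $\mathcal C(\tU)$. Those with $\Upsilon_i(\tU)h_i=0$ a.e.\ for every $i$ form the cone $\Lambda(\tU)\subset\mathcal C(\tU)$, which is the one used in \cite{PS}.
\end{Def}

\begin{Thm}[Second-order condition]\label{T6}
Let $\tU\in\Uad$ be stationary, and let $\II''(\tU)[h,h]>0$ for all $h\in\mathcal C(\tU)\setminus\{0\}$. Then there are $\epsilon,\delta>0$ such that
\[
\II(U)\ge\II(\tU)+\frac\epsilon2\|U-\tU\|^2\qquad\text{for all }U\in\Uad\text{ with }\|U-\tU\|\le\delta .
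\]
If the smallness constraint is inactive at $\tU$, in particular if $n=2$, then $\mathcal C(\tU)=\Lambda(\tU)$.
\end{Thm}

\begin{Thm}[Global optimality]\label{T7}
There is a constant $C_*$, depending only on $\Omega,T,a,b,m_0$ and the coils, such that every stationary $\tU\in\Uad$ with
\[
C_*\|\tp\|_{L^2(V_0)}\le\tfrac12
\]
is optimal. If the inequality is strict, $\tU$ is the only optimal control.
\end{Thm}

The hypothesis of \cite[Theorem 2.7]{PS} has the additional factor $1+\|\tm\|_{L^2(V_1)}\ge1$ on the left, so that theorem follows.

For the last result, let $\kappa$ be the constant of the embedding $H^1\subset L^4$, and let $\beta^2=\sum_i\|B_i\|_1^2$. Let $\ell_1,\ell_2$ be any constants such that, for all $U\in\Uad$,
\begin{equation}\label{lip}
\|m_U-\tm\|_{L^\infty(V_1)}\le\ell_1\|U-\tU\|,\qquad \|\phi_U-\tp\|_{L^\infty(V_0)}\le\ell_2\|U-\tU\| .
\end{equation}

\begin{Thm}[Uniqueness]\label{T8}
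Let $\tU\in\Uad$ be stationary, and put
\[
\Gamma=\ell_1\|\tp\|_{L^\infty(V_0)}+\ell_1\ell_2\|b-a\|+\ell_2\big(|\Omega|+\|\tm\|^2_{L^\infty(V_1)}\big)^{1/2}.
\]
If $\kappa^4\beta^2\Gamma^2<1/T$, then $\tU$ is the only stationary control, and hence the only optimal one.
\end{Thm}

Theorems \ref{T6}, \ref{T7} and \ref{T8} are proved in Sections \ref{S5}, \ref{S6} and \ref{S7}.

\subsection{Inequalities}
For $n\le3$, H\"older's inequality and the embeddings $H^1\subset L^6$ and $H^2\subset L^\infty$ give
\begin{equation}\label{prod}
\|fg\|_{L^2}\le C\|f\|_{H^1}\|g\|_{H^1},\qquad \|fg\|_{H^1}\le C\|f\|_{H^1}\|g\|_{H^2}.
\end{equation}
We use the following cases of the Gagliardo--Nirenberg and Agmon inequalities:
\[
\|f\|_{L^q}^2\le C\|f\|_{L^2}\|f\|_{H^1}\ \text{ for }(n,q)=(2,4),(3,3),\qquad
\|f\|^2_{L^\infty}\le C\|f\|_{H^1}\|f\|_{H^2}\ \text{ for }n\le3 .
\]
We also use the Aubin--Lions--Simon lemma \cite[Corollary 4]{Si}. Let $X\subset X'\subset X''$ be Banach spaces, the first embedding being compact. Consider a set bounded in $L^q(X)$ whose time derivatives are bounded in $L^r(X'')$ for some $r>1$. This set is relatively compact in $L^q(X')$ if $q<\infty$, and in $C([0,T];X')$ if $q=\infty$.

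\begin{Lem}[Energy inequality]\label{Len}
Let $n\in\{2,3\}$ and $\theta(p)=\|p\|_{n-1}^2\|p\|_2^2$. For $p\in V_2$ and $v\in V_1$,
\begin{equation}\label{gard}
|(p\times v,v)_1|\le\tfrac14\|v\|_1^2+C\theta(p)\|v\|_0^2 .
\end{equation}
Consequently, if $p\in L^\infty(V_2)$, $z\in\MM$ and $z_t+Az+p\times Az=g$, then
\begin{equation}\label{en}
\frac d{dt}\|z\|_2^2+\|z\|_3^2\le C\theta(p)\|z\|_2^2+2\|g\|_1^2 .
\end{equation}
\end{Lem}

\begin{proof}
A cross product is orthogonal to its factors, so $(p\times v,v)_1=\sum_i\int_\Omega(\partial_ip\times v)\cdot\partial_iv$. Apply H\"older's inequality with exponents $(4,4,2)$ if $n=2$ and $(6,3,2)$ if $n=3$. In both cases we get the bound $C\theta(p)^{1/4}\|v\|_0^{1/2}\|v\|_1^{3/2}$, and Young's inequality gives \eqref{gard}. For \eqref{en}, take the $V_1$ inner product of the equation with $Az$ and use \eqref{gard} with $v=Az$.
\end{proof}

\section{Strong and Regular Solutions}\label{S3}

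Since $m\times Am=-m\times\Delta m$, the equation in \eqref{LLB} is
\begin{equation}\label{state}
m_t+Am+m\times Am=u+m\times u-|m|^2m .
\end{equation}
Let $P_j$ be the projection onto the span of the first $j$ eigenfunctions of $A$. It is orthogonal in every $V_k$. The Galerkin approximation $m_j$ takes values in this span, starts from $P_jm_0$, and solves \eqref{state} with $P_j$ applied to both sides. This is a polynomial system of ordinary differential equations with coefficients in $L^2(0,T)$, so $m_j$ exists as long as it stays bounded. We omit the index $j$ in the estimates.

\subsection{Strong solutions}
\begin{proof}[Proof of Theorem \ref{T1}]
Test the equation with $Am$ in $V_0$. The term $m\times Am$ drops out, and $(|m|^2m,m)_1\ge0$. Since $H^1\subset L^{2s/(s-2)}$ (that is, $L^\infty$ when $n=1$), we get
\[
\frac d{dt}\|m\|_1^2+\|m\|_2^2\le\|u+m\times u\|_0^2\le\|u\|_0^2+C\|u\|_{L^s}^2\|m\|_1^2 .
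\]
By Gronwall's lemma, each of $\sup_t\|m\|_1^2$, $\int_0^T\|m\|_2^2$ and $\int_0^T\|u+m\times u\|_0^2$ is at most
\begin{equation}\label{E}
E:=\big(1+\|m_0\|_1^2+\|u\|^2_{L^2(V_0)}\big)\exp\big(C\|u\|^2_{L^2(L^s)}\big).
\end{equation}
The equation and Agmon's inequality give
\[
\|m_t\|_0\le\|m\|_2+C\|m\|_1^{1/2}\|m\|_2^{3/2}+C\|m\|_1^3+\|u+m\times u\|_0,
\]
so that $\|m_t\|^2_{L^{4/3}(V_0)}\le CE^3$.

By the Aubin--Lions--Simon lemma, a subsequence of $(m_j)$ converges to some $m$ weakly in $L^2(V_2)$ and strongly in $L^2(C(\overline\Omega))\cap C([0,T];V_0)$. It is also bounded in $L^\infty(L^4)$. Hence $m_j\times(Am_j-u)$ and $|m_j|^2m_j$ converge weakly in $L^1(V_0)$ to $m\times(Am-u)$ and $|m|^2m$. Thus $m$ is a strong solution, and it inherits the bounds.

For uniqueness, let $n\in\{2,3\}$, let $\bar m$ be any other strong solution, and put $w=m-\bar m$. Then
\[
w_t+Aw+m\times Aw+w\times(A\bar m-u)+|m|^2m-|\bar m|^2\bar m=0 .
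\]
Test with $w$ in $V_0$. The map $v\mapsto|v|^2v$ is monotone, and $(m\times Aw,w)_0=-(m\times w,w)_1$. So \eqref{gard} gives $\frac d{dt}\|w\|_0^2\le C\theta(m)\|w\|_0^2$, and $w=0$ whenever $\theta(m)\in L^1(0,T)$. For $n=2$ we have $\int_0^T\theta(m)\le E^2$.
\end{proof}

\subsection{Regular solutions}
\begin{proof}[Proof of Theorem \ref{T2}]
For a regular solution $\theta(m)$ is bounded, so uniqueness has just been proved.

Inequality \eqref{en} applies to the Galerkin approximations, because $P_j$ fixes the test function $Am_j$. Take $p=z=m$, and let $g$ be the right side of \eqref{state}. By \eqref{prod}, $\|g\|_1\le C\|u\|_1(1+\|m\|_2)+C\|m\|_1\|m\|_2^2$. Therefore
\begin{equation}\label{ode}
\frac d{dt}\|m\|_2^2+\|m\|_3^2\le C\|u\|_1^2+C\big(\|u\|_1^2+\theta(m)\big)\|m\|_2^2 .
\end{equation}
In particular, $y=1+\|m\|_2^2$ satisfies $y'\le C(1+\|u\|_1^2)y^3$. This bounds $y$, and then $\int\|m\|_3^2$, on an interval $[0,T_1]$, uniformly in $j$.

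Next take $s=3$ in \eqref{E}, and let $\tau\le T$. We have $\int_0^\tau\theta(m)\le E^2$ if $n=2$. The same holds for $n=3$ provided that $\|m\|_2\le1$ on $[0,\tau]$. In either case \eqref{ode} and Gronwall's lemma give
\[
\sup_{[0,\tau]}\|m\|_2^2+\int_0^\tau\|m\|_3^2\le C\big(\|m_0\|_2^2+\|u\|_\YY^2\big)e^{C\|u\|_\YY^2+CE^2}\le M(u),
\]
since $C_0$ is large. If $n=3$ and $M(u)<1$, then $\|m\|_2$ starts below $1$ and, by this estimate, never reaches $1$. So we may take $\tau=T$.

These bounds pass to the limit $m$. Finally, \eqref{state} and \eqref{prod} show that $m_t\in\YY$, so $m$ is regular.
\end{proof}

Together with \eqref{H2}, the last step bounds $\|m\|_\MM$ in terms of $M(u)$. Hence
\begin{equation}\label{bdd}
\sup_{U\in\Uad}\big(\|U\|+\|m_U\|_\MM\big)<\infty .
\end{equation}

\section{Existence of an Optimum and the First Order Condition}\label{S4}

\subsection{Existence of an optimal control}
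The following fact is used without proof in \cite{PS}.

\begin{Lem}\label{Lcv}
The set $\Uad$ is closed and convex.
\end{Lem}

\begin{proof}
Only the convexity of $\{u\in\YY:M(u)\le c\}$ needs an argument. Write $M(u)=(\alpha+\|u\|_\YY^2)e^{G(u)}$, where $\alpha\ge0$ and $G\ge C_0\ge12$. The set in question is the part of the unit ball of $\YY$ on which $\alpha+\|u\|_\YY^2-ce^{-G}\le0$. For $\gamma\ge1$, the function $\log(\gamma+\|u\|^2_{L^2(V_0)})$ is convex on this ball, and therefore so are $\log G$ and $G$. Along a unit-speed segment in the ball, $|G'|\le(4+2C_0)G\le3G^2$. Hence $(\|u\|_\YY^2-ce^{-G})''\ge2-9cG^4e^{-G}>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By \eqref{bdd} and Lemma \ref{Lcv}, there is a minimizing sequence with $U_j\rightharpoonup\tU\in\Uad$ and with $m_{U_j}$ weakly convergent in $\MM$. The passage to the limit in the proof of Theorem \ref{T1} works equally well with the weakly convergent fields $\zeta U_j$ in place of $u$. It shows that the limit of $m_{U_j}$ is $m_{\tU}$. The norms in \eqref{cost} are weakly lower semicontinuous, so $\tU$ is optimal.
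\end{proof}

\subsection{The linearized and adjoint equations}\label{SSlin}

\begin{Lem}\label{Llin}
Let $p\in L^\infty(V_2)$. Let $Q(t):V_2\to V_1$ be a strongly measurable family of linear operators with $\|Q(t)\|\le\omega(t)$, where $\omega\in L^2(0,T)$. For $f\in\YY$ and $z_0\in V_2$, the problem
\[
z_t+Az+p\times Az+Qz=f,\qquad z(0)=z_0
\]
has a unique solution $z\in\MM$, and
\[
\|z\|_\MM^2\le\big(\|z_0\|_2^2+\|f\|_\YY^2\big)\exp\big\{C\big(1+\|p\|^4_{L^\infty(V_2)}+\|\omega\|^2_{L^2(0,T)}\big)\big\}.
\]
\end{Lem}

\begin{proof}
For $0\le\sigma\le1$, the operator
\[
\mathcal T_\sigma z=\big(z_t+Az+\sigma p\times Az+\sigma Qz,\ z(0)\big)
\]
is bounded from $\MM$ to $\YY\times V_2$, by \eqref{prod}. Suppose that $\mathcal T_\sigma z=(f,z_0)$. Apply \eqref{en} with $\sigma p$ in place of $p$ and $g=f-\sigma Qz$, use Gronwall's lemma, and read off $z_t$ from the equation. This gives the stated estimate, uniformly in $\sigma$. The operator $\mathcal T_0$ is onto, by expansion in the eigenfunctions of $A$. The method of continuity \cite[Theorem 5.2]{GT} states that, on a segment of bounded operators that are uniformly bounded below, one endpoint is onto if the other is. Hence $\mathcal T_1$ is onto.
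\end{proof}

For $(m,U)\in\MM\times\UU$, put
\[
F(m,U)=m_t+Am+m\times(Am-\zeta U)+|m|^2m-\zeta U .
\]
The state equation is $F(m,U)=0$. The derivative $L=\partial_mF$ and its formal adjoint are
\[
Lz=z_t+Az+m\times Az+Kz,\qquad L^*\phi=-\phi_t+A(\phi+\phi\times m)+K^\top\phi,
\]
where $K(x,t)$ is the $3\times3$ matrix given by $Kv=v\times(Am-\zeta U)+|m|^2v+2(m\cdot v)m$. Its transpose is $K^\top v=(Am-\zeta U)\times v+|m|^2v+2(m\cdot v)m$. Substituting $A=I-\Delta$ shows that the equation in \eqref{adj} is $L^*\phi=m-m_d$.

By \eqref{prod}, multiplication by $K(t)$ maps $V_2\to V_1$ and $V_1\to V_0$, with norms at most
\[
\omega(t)=C\big(\|m(t)\|_3+\|\zeta U(t)\|_1+\|m(t)\|_2^2\big).
\]
By duality, $K^\top(t):V_0\to V_{-1}$ obeys the same bound. Thus $L:\MM\to\YY$ and $L^*:\ZZ\to L^2(V_{-1})$ are bounded. For $\phi\in\ZZ$ and $z\in\MM$ with $z(0)=0$, integration by parts gives
\begin{equation}\label{green}
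\int_{\Omega_T}\phi\cdot Lz=\int_0^T\langle L^*\phi,z\rangle+(\phi(T),z(T))_0 .
\end{equation}

\begin{Pro}\label{Piso}
For every $(m,U)\in\MM\times\UU$, the maps
\[
\MM\ni z\mapsto(Lz,z(0))\in\YY\times V_2,\qquad \ZZ\ni\phi\mapsto(L^*\phi,\phi(T))\in L^2(V_{-1})\times V_0
\]
are isomorphisms. Their inverses have norms at most $\mathcal K(m,U)^{1/2}$.
\end{Pro}

\begin{proof}
For the first map, apply Lemma \ref{Llin} with $p=m$ and $Q=K$. For the second, recall that $A$ maps $\MM$, $\YY$, $V_2$ isometrically onto $\ZZ$, $L^2(V_{-1})$, $V_0$. Moreover,
\[
A^{-1}L^*Az=-z_t+Az-m\times Az+A^{-1}K^\top Az .
\]
The operator $A^{-1}K^\top A:V_2\to V_0\to V_{-1}\to V_1$ has norm at most $\omega$. After the change $t\mapsto T-t$, Lemma \ref{Llin} therefore applies with $p=-m$ and $Q=A^{-1}K^\top A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Apply the inverse of the second map to $(m-m_d,\,m(T)-m_\Omega)$.
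\end{proof}

\subsection{Control-to-state and control-to-costate operators}\label{SSift}
Let $\mathcal O\supset\Uad$ be the set of all $U\in\UU$ for which \eqref{LLB}, with $u=\zeta U$, has a regular solution on $[0,T]$. By Proposition \ref{Piso}, $\phi_U$ is defined for every $U\in\mathcal O$.

\begin{Pro}\label{Psm}
The set $\mathcal O$ is open. The map $U\mapsto(m_U,\phi_U)\in\MM\times\ZZ$ is $C^\infty$ on $\mathcal O$ and Lipschitz on $\Uad$.
\end{Pro}

\begin{proof}
Define $\mathcal E:\MM\times\ZZ\times\UU\to\YY\times V_2\times L^2(V_{-1})\times V_0$ by
\[
\mathcal E(m,\phi,U)=\big(F(m,U),\ m(0)-m_0,\ L^*\phi-m+m_d,\ \phi(T)-m(T)+m_\Omega\big),
\]
where $L^*$ is formed with $(m,U)$. By uniqueness, the zeros of $\mathcal E$ are exactly the triples $(m_U,\phi_U,U)$ with $U\in\mathcal O$.

By \eqref{prod} and duality, pointwise multiplication is bounded as a map
\[
L^2(H^1)\times L^\infty(H^2)\to L^2(H^1)\quad\text{and}\quad L^2(H^1)\times L^\infty(L^2)\to L^2((H^1)^*).
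\]
Every nonlinear term of $\mathcal E$ is composed of these products and bounded linear maps. So $\mathcal E$ is a continuous polynomial. In particular it is $C^\infty$, and its derivatives are bounded on bounded sets.

The first two components of $\mathcal E$ do not involve $\phi$. Hence $\partial_{(m,\phi)}\mathcal E$ is block triangular, and its diagonal blocks are the two isomorphisms of Proposition \ref{Piso}. It is therefore invertible at every point, with inverse bounded on bounded sets. The implicit function theorem shows that $\mathcal O$ is open and that $U\mapsto(m_U,\phi_U)$ is $C^\infty$, with derivative $-(\partial_{(m,\phi)}\mathcal E)^{-1}\partial_U\mathcal E$. By \eqref{bdd} and Theorem \ref{T4}, this derivative is bounded on the convex set $\Uad$. The Lipschitz bound follows.
\end{proof}

\subsection{First order condition}
\begin{proof}[Proof of Theorem \ref{T5}]
Let $z=m_U'[h]$. Differentiating the state equation gives $Lz=\zeta h+m_U\times\zeta h$ and $z(0)=0$. By the chain rule, \eqref{adj} and \eqref{green},
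\begin{equation}\label{grad}
\II'(U)h=(U,h)+\int_{\Omega_T}\phi_U\cdot Lz=(U,h)+\int_{\Omega_T}\psi_U\cdot\zeta h=(\Upsilon(U),h).
\end{equation}
Since $\Uad$ is convex, \eqref{VI} holds at a minimizer.

Now let $\tU$ be stationary, with the smallness constraint inactive. For $U\in\UU_{a,b}$ and small $\sigma>0$, the control $\tU+\sigma(U-\tU)$ is admissible. Hence \eqref{VI} holds for all $U\in\UU_{a,b}$. Choose $U_i=a_i$ where $\Upsilon_i(\tU)>0$, and $U_i=b_i$ elsewhere. Each product $\Upsilon_i(\tU)(U_i-\tU_i)$ is then nonpositive, so it vanishes a.e. Thus
\begin{equation}\label{pt}
\tU_i=a_i\ \text{ where }\Upsilon_i(\tU)>0,\qquad \tU_i=b_i\ \text{ where }\Upsilon_i(\tU)<0 .
\end{equation}
This is equivalent to the projection formula.
\end{proof}

\section{The Second Order Condition}\label{S5}

\begin{proof}[Proof of Theorem \ref{T6}]
Differentiating \eqref{grad} gives \eqref{hess}. In other words, $\II''(\tU)[h,h]=\|h\|^2+(Sh,h)$, where
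\[
Sh=\zeta^*\big(\phi'_{\tU}[h]+\phi'_{\tU}[h]\times\tm+\tp\times m'_{\tU}[h]\big).
\]
The embeddings $\ZZ\subset L^2(V_0)$ and $\MM\subset L^2(C(\overline\Omega))$ are compact, while $\tm\in L^\infty(\Omega_T)$ and $\tp\in L^\infty(V_0)$. So $S$ is a compact operator on $\UU$.

Suppose that quadratic growth fails. Then there are $U_j=\tU+\rho_jh_j\in\Uad$ with $\|h_j\|=1$, $0<\rho_j\to0$ and $\II(U_j)<\II(\tU)+\rho_j^2/j$. Passing to a subsequence, we have $h_j\rightharpoonup h$ and $(Sh_j,h_j)\to(Sh,h)$. The limit $h$ satisfies \eqref{sign}, because each $h_j$ does and these conditions define a closed convex set. Taylor's formula gives
\[
\frac2{\rho_j}(\Upsilon(\tU),h_j)+1+(Sh,h)\le o(1).
\]
The first term is nonnegative by \eqref{VI}. It follows that $(\Upsilon(\tU),h)=0$ and $(Sh,h)\le-1$. Thus $h\in\mathcal C(\tU)\setminus\{0\}$ and $\II''(\tU)[h,h]\le\|h\|^2-1\le0$, contrary to the hypothesis.

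If the smallness constraint is inactive, then \eqref{sign} and \eqref{pt} imply $\Upsilon_i(\tU)h_i\ge0$ a.e. Hence $(\Upsilon(\tU),h)=0$ forces all these products to vanish, and $\mathcal C(\tU)=\Lambda(\tU)$.
\end{proof}

\section{The Global Optimality Condition}\label{S6}

\begin{proof}[Proof of Theorem \ref{T7}]
Let $U\in\Uad$, $h=U-\tU$ and $w=m_U-\tm$, and form $L$ with $(\tm,\tU)$. Subtracting the two state equations gives
\begin{equation}\label{R}
Lw=\zeta h+\tm\times\zeta h+R,\qquad R=w\times(\zeta h-Aw)-|w|^2m_U-2(\tm\cdot w)w .
\end{equation}
Expand the squares in \eqref{cost} and apply \eqref{green} to $\tp$ and $w$. This yields the identity
\begin{equation}\label{exact}
\II(U)-\II(\tU)=(\Upsilon(\tU),h)+\frac12\Big(\|h\|^2+\|w\|^2_{L^2(V_0)}+\|w(T)\|_0^2\Big)+\int_{\Omega_T}\tp\cdot R .
\end{equation}
Each term of $R$ contains two of the factors $w$, $Aw$, $\zeta h$. By \eqref{prod}, \eqref{bdd} and the Lipschitz continuity of $U\mapsto m_U$, we get $\|R\|_{L^2(V_0)}\le C_*\|h\|^2$. The constant does not depend on the targets, because the states do not. With \eqref{VI} we obtain
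\[
\II(U)-\II(\tU)\ge\big(\tfrac12-C_*\|\tp\|_{L^2(V_0)}\big)\|U-\tU\|^2,
\]
which proves both assertions.
\end{proof}

Identity \eqref{exact} also gives the example announced in the introduction. No proof depends on it.

\begin{Rem}\label{Rex}
\emph{If the smallness constraint is active, $\mathcal C(\tU)$ cannot in general be replaced by $\Lambda(\tU)$ in Theorem \ref{T6}.} Take $n=3$, $|\Omega|=1$, $m_0=0$, $N=2$, and constant profiles $B_1=e_1$, $B_2=e_2$. The states do not depend on $x$, and $\{M(\zeta U)\le c\}$ is a ball $\{\|U\|\le r\}$ with $r>0$. Let $\tU=(\nu,\nu)$ be the positive constant control of norm $r$, and let $a_i=0$, $b_i=2\nu$. For $\lambda>0$, define smooth functions $\tp$ and $\chi$ of $t$ by
\[
\tp+\tp\times\tm=-2\zeta\tU-\lambda e_3,\qquad \chi+\chi\times\tm=e_3 .
\]
This is possible because $v\mapsto v+v\times\tm$ is invertible. Choose the targets $m_d=\tm-L^*\tp$ and $m_\Omega=\tm(T)-\tp(T)$. Then $\tp$ is the adjoint state and $\Upsilon(\tU)=-\tU$. So $\tU$ is stationary and $\Lambda(\tU)=\{0\}$, and the hypothesis of \cite[Theorem 2.6]{PS} holds. We show that for large $\lambda$ the control $\tU$ is not a local minimizer.

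Let $h(t)=(\cos(2\pi t/\tau),\sin(2\pi t/\tau))$ on a short interval $[0,\tau]$, and $h=0$ afterwards. Since $(h,\tU)=0$, the controls $U_\sigma=(1-\sigma^2\|h\|^2/r^2)^{1/2}\,\tU+\sigma h$ are admissible for small $\sigma$. Let $R_\sigma$ be the corresponding remainder in \eqref{R}, and let $z=m'_{\tU}[h]$. As $\sigma\to0$,
\[
\sigma^{-2}\int_0^T\chi\cdot R_\sigma\to q:=\int_0^T\chi\cdot\big(z\times\zeta h-|z|^2\tm-2(\tm\cdot z)z\big).
\]
On $[0,\tau]$ we have $\tm=O(\tau)$ and $\chi=e_3+O(\tau)$. The function $\bar z(t)=\int_0^t\zeta h$ is $O(\tau)$ and vanishes for $t\ge\tau$. So the same is true of $L(z-\bar z)$, and Gronwall's lemma gives $z-\bar z=O(\tau^2)$ on $[0,T]$. Hence
\[
q=\int_0^\tau e_3\cdot(\bar z\times\zeta h)+O(\tau^3)=\frac{\tau^2}{2\pi}+O(\tau^3).
\]
Fix $\tau$ so that $q>0$. The right side of \eqref{exact} is $-\lambda\int_0^T\chi\cdot R_\sigma$ plus terms that are $O(\sigma^2)$ and independent of $\lambda$. For large $\lambda$, therefore, $\II(U_\sigma)<\II(\tU)$ for all small $\sigma\ne0$.
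\end{Rem}

\section{Uniqueness of the Optimum}\label{S7}

\begin{proof}[Proof of Theorem \ref{T8}]
Let $U\in\Uad$ also be stationary, and put $h=U-\tU$ and $\xi=\phi_U-\tp$. Then
\[
\psi_U-\psi_{\tU}=(\xi+\xi\times\tm)+(\tp+\xi)\times(m_U-\tm).
\]
By orthogonality, $|\xi+\xi\times\tm|\le|\xi|(1+|\tm|^2)^{1/2}$. Also
\[
\big\|(1+|\tm|^2)^{1/2}\big\|_{L^4}^2\le\|1\|_{L^4}^2+\|\tm\|_{L^4}^2\le\kappa^2\big(|\Omega|+\|\tm\|_1^2\big).
\]
H\"older's inequality, \eqref{lip} and $\|h\|\le\|b-a\|$ now give $\|\psi_U-\psi_{\tU}\|_{L^\infty(L^{4/3})}\le\kappa\Gamma\|h\|$. Moreover $\|\zeta h\|_{L^1(L^4)}\le\kappa\beta\sqrt T\,\|h\|$. Adding the inequalities \eqref{VI} for $U$ and for $\tU$, we find
\[
\|h\|^2\le-\int_{\Omega_T}(\psi_U-\psi_{\tU})\cdot\zeta h\le\kappa^2\beta\Gamma\sqrt T\,\|h\|^2 .
\]
So $h=0$. An optimal control exists and is stationary by Theorems \ref{T3} and \ref{T5}, and hence it equals $\tU$.
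\end{proof}

\begin{Rem}\label{Run}
Put $\mu=\|\tm\|_{L^\infty(V_1)}$ and $C_{a,b}=\|a\|^2+\|b\|^2$. We have $\|b-a\|^2\le2C_{a,b}$. The Cauchy--Schwarz inequality gives $(x+y+z)^2\le8x^2+4y^2+2z^2$. So the hypothesis of Theorem \ref{T8} holds whenever
\[
2\kappa^4\beta^2\Big(4\ell_1^2\|\tp\|^2_{L^\infty(V_0)}+\ell_2^2\big(4\ell_1^2C_{a,b}+\mu^2+|\Omega|\big)\Big)<\frac1T .
\]
In \cite{PS}, $C_2$ and $C_3$ are squared Lipschitz constants of $U\mapsto m_U\in\MM$ and $U\mapsto\phi_U\in\ZZ$. Thus $\ell_1^2=C_2$ and $\ell_2^2=C_2+2C_3$ are allowed in \eqref{lip}. With this choice the last display is condition (2.10) of \cite{PS}, except that $\mu$ is printed there in place of $\mu^2$. The printed condition also implies the display once $C_3$ is enlarged so that $C_2+2C_3\ge\ell_2^2\max\{1,\mu\}$, with $\ell_2$ kept fixed. By \eqref{bdd}, this can be done independently of $\tU$.
\end{Rem}

\end{document}
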